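\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator*{\esssup}{esssup}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\uD}{\overline{D}{}}
\newcommand{\lD}{\underline{D}{}}

\begin{document}

\title{A First-Order BSPDE for Swing Option Pricing\\ without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider swing options in a general filtration, with a cash-flow that depends on the volume already exercised and with a terminal payment. The data are only measurable in time. They are Lipschitz in the volume, with square-integrable bounds. The value process then need not be concave or have one-sided derivatives. We prove that it still solves the first-order backward stochastic partial differential equation of Bender and Dokuchaev at every volume level below the cap, with any of the four Dini derivatives. The proof rests on an $H^1$-estimate for the martingale part. It also yields a pointwise equation, with upper directional derivatives, for one-dimensional control problems with bounded Lipschitz dynamics. For the original contract we obtain the equation for every nonnegative, progressively measurable, integrable cash-flow.
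\\[0.2cm] \emph{Keywords:} Backward SPDE, Dini derivatives, stochastic optimal control, swing options.
\\[0.2cm] \emph{AMS classification:} 60H15; 49L20; 91G20.
\end{abstract}

\section{Introduction}

A swing option entitles its holder to draw a commodity at a rate of her choice, subject to a cap on the rate and a cap on the total volume. Its price is the value of a stochastic control problem; see \citet{Ke}, and \citet{BLN} and \citet{BCV} for diffusion models. The unit price may depend on the volume bought so far, and the contract may end with a penalty or a rebate. This leads to the problem
\begin{equation}\label{swing}
\bar J(t,y)=\esssup_u E\left[\left.\int_t^T u(s)X(s,Y(s))\,ds+g(Y(T))\right|\F_t\right],
\end{equation}
where $Y(s)=y+\int_t^s u(r)dr$ and $u$ runs over the progressively measurable $[0,L]$-valued processes with $Y(T)\le 1$.

\citet{BD1} treat the case in which $g=0$ and $X$ does not depend on $y$. They assume that $X$ is nonnegative and right-continuous, with $E[\sup_t X(t)^p]<\infty$ for some $p>1$. Their main theorem says that a version $J$ of $\bar J$ solves the backward stochastic partial differential equation (BSPDE)
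\begin{equation}\label{BSPDE}
J(t,y)=E\left[\left.g(y)+L\int_t^T\big(X(s,y)+D_yJ(s,y)\big)_+ds\right|\F_t\right]
\end{equation}
at \emph{every} $y<1$, where $D_y$ is either of the one-sided derivatives. The journal version adds uniqueness among Lipschitz solutions with a left-continuous left derivative for which a differential inclusion is solvable. \citet{BD2} obtain a classical solution when $X$ is left-continuous in expectation, and \citet{Do} studies concave problems in several dimensions. In all three papers $J$ is concave in $y$, and this is why the derivatives in the equation exist. A volume discount or a rebate can destroy concavity.

Our main result is that concavity is not needed. Let $X$ be progressively measurable, and suppose that $|X|$, $|g(0)|$ and the Lipschitz constants of $X$ and $g$ in $y$ are bounded by a square-integrable random variable. We show that, for every $y<1$, the two-sided limit
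\begin{equation}\label{limit}
\lim_{h\to0}\left(X(t,y)+\frac{J(t,y+h)-J(t,y)}{h}\right)_+
\end{equation}
exists $dt\otimes dP$-almost everywhere, and that \eqref{BSPDE} holds with each of the four Dini derivatives (Theorem \ref{thm:swing}). The difference quotient itself need not converge from either side, and the equation can fail if $g$ is only H\"older continuous. For the original contract, the result reduces the hypotheses on the nonnegative cash-flow to progressive measurability and $E\int_0^TX(t)dt<\infty$. The latter condition is necessary for the value to be integrable (Corollary \ref{cor:L1}).

We deduce this from a theorem on general control problems with a one-dimensional state and bounded Lipschitz dynamics (Theorem \ref{thm:main}). It allows nonlinear rewards, volume-dependent rate caps, and rates of both signs as in storage contracts. In that generality the equation is written with upper directional derivatives. The difficulty is that moving from $y$ to $y+h$ takes a time of order $h$. News arriving during this time may change $J(t,y+h)-J(t,y)$ by an amount of order $h$, so a difference quotient may indicate a gain that no adapted control can realize. We prove that the martingale part of $J$ is locally $H^1$ in $y$. A Hardy-type inequality then shows that the effect of such news is summable over geometric scales. This argument is specific to one dimension.

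BSPDEs for control problems with random coefficients go back to \citet{Pe}. For Brownian filtrations, and in any dimension, \citet{QW} and \citet{Qi} characterize the value as a viscosity solution, so that the equation is imposed through test fields. \citet{CS} construct semiconcave solutions of first-order equations with $C^2$ data, which satisfy the equation at almost every point. We borrow their time-splitting scheme in Section 3. We know of no earlier result that gives the equation at every point for general Lipschitz data in an arbitrary filtration. Two deterministic ideas are also behind our approach. One is to write Hamilton--Jacobi equations with directional derivatives; see \citet{Fr}. The other comes from the trace theorems of \citet{Va} and \citet{Pa} for conservation laws: a finite total dissipation is negligible near a given line. \citet{CFGM} use such traces to obtain one-sided derivatives of deterministic viscosity solutions on a line.

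Section 2 introduces the general problem. Section 3 contains the estimates for the martingale part, and Section 4 the pointwise equation. We return to swing options in Section 5. In Section 6 we characterize the optimal controls of the general problem and show that its value is the smallest Lipschitz solution, though not the only one.

\section{Some basic properties of the value process}

Let $(\Omega,\F,(\F_t)_{t\in[0,T]},P)$ satisfy the usual conditions, and write $E_t=E[\,\cdot\,|\F_t]$. For statements about $(t,\omega)$, `a.e.' refers to $dt\otimes dP$. A \emph{control} is a progressively measurable process with values in a compact metric space $U$.

The data are real-valued random fields $\beta(t,y,u)$, $f(t,y,u)$ and $g(y)$, for $y\in\R$ and $u\in U$. The first two are progressively measurable for fixed $(y,u)$ and continuous in $u$, and $g(y)$ is $\F_T$-measurable. The following assumption is in force in Sections 2--4 and 6.
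\begin{itemize}
\item[(A)] There are a constant $L>0$ and an $\F_T$-measurable $K\ge1$ with $E[K^2]<\infty$ such that $|\beta|\le L$, $|f|\le K$ and $|g(0)|\le K$. In the variable $y$, $\beta$ is $L$-Lipschitz, and $f$ and $g$ are $K$-Lipschitz.
\end{itemize}
The letter $c$ denotes constants that depend only on $L$ and $T$.

For a control $u$ and a bounded $\F_t$-measurable $\eta$, let $Y=Y^{t,\eta,u}$ solve $Y'(s)=\beta(s,Y(s),u(s))$ with $Y(t)=\eta$. Put
$$
R(t,\eta,u)=\int_t^Tf(s,Y(s),u(s))ds+g(Y(T)),\qquad \bar J(t,\eta)=\esssup_uE_t[R(t,\eta,u)].
$$

\begin{prop}\label{prop:basic}
There are an adapted random field $J$ and a square-integrable random variable $\Gamma\ge K$ with the following properties.
\\ (i) $J(t,\eta)=\bar J(t,\eta)$ a.s. for every bounded $\F_t$-measurable $\eta$. Almost surely, $J(\cdot,y)$ is RCLL for all $y$ and $J(t,\cdot)$ is $\Gamma$-Lipschitz for all $t$.
\\ (ii) Fix $(r,y)$. For every control $u$ and $Y=Y^{r,y,u}$,
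$$
N^u(t)=J(t,Y(t))+\int_r^tf(s,Y(s),u(s))ds,\qquad t\in[r,T],
$$
is a supermartingale. There are controls $u_n$ such that $E_r[N^{u_n}(\sigma_n)]\to J(r,y)$, a.s. and in $L^1$, for every sequence of $[r,T]$-valued stopping times $\sigma_n$.
\\ (iii) For every $y$ there is a predictable process $b(\cdot,y)$ with $|b|\le\Gamma$ and
\begin{equation}\label{drift}
J(t,y)=E_t\Big[g(y)+\int_t^Tb(s,y)ds\Big].
\end{equation}
\end{prop}
\begin{proof}
Let $Z$ be the RCLL version of $E_t[K]$. By Gronwall's lemma, $R(t,\cdot,u)$ is $cK$-Lipschitz. Hence
\begin{equation}\label{lip}
|\bar J(t,\eta)-\bar J(t,\eta')|\le cZ(t)|\eta-\eta'|.
\end{equation}
Controls on $[t,T]$ can be pasted along events of $\F_t$. So $\bar J(t,\eta)$ is the increasing limit of $E_t[R(t,\eta,u_n)]$ for suitable $u_n$. Concatenating $u$ with such controls gives the supermartingale property in (ii), with $\bar J$ in place of $J$. Moreover,
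\begin{equation}\label{sandwich}
E_r[R(r,y,u)]\le E_r[N^u(\sigma)]\le\bar J(r,y)
\end{equation}
for deterministic $\sigma\in[r,T]$. Since $|Y(t)-y|\le L(t-r)$, \eqref{lip} and \eqref{sandwich} imply
$$
|\bar J(r,y)-E_r[\bar J(t,y)]|\le c(t-r)Z(r).
$$
Therefore the linear functional
$$
\phi=\sum_j\phi_j{\bf 1}_{(s_j,s_{j+1}]}\ \longmapsto\ \sum_jE\big[\phi_j(\bar J(s_j,y)-\bar J(s_{j+1},y))\big]
$$
on bounded simple predictable processes is dominated by $cE\int_0^T|\phi(s)|Z(s-)ds$. By the Riesz theorem it is represented by a predictable $b(\cdot,y)$ with $|b(s,y)|\le cZ(s-)$. This is \eqref{drift} for $\bar J$.

For rational $y$, let $J(\cdot,y)$ be the RCLL version of the right-hand side of \eqref{drift}. By \eqref{lip} and right-continuity, $J(t,\cdot)$ is a.s. $cZ(t)$-Lipschitz on $\mathbb Q$ for all $t$, and we extend it to $\R$ by continuity. The identity in (i) holds for rational-valued $\eta$, and then for all $\eta$ by \eqref{lip}. Take $\Gamma=c\sup_tZ(t)$, which is square-integrable by Doob's inequality. Optional sampling extends \eqref{sandwich} to stopping times, which completes (ii).
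\end{proof}

Our task is to identify $b(\cdot,y)$ for a given $y$.

\section{Some properties of the martingale part}

By \eqref{drift},
$$
M(t,y)=J(t,y)-J(0,y)+\int_0^tb(s,y)ds
$$
is a square-integrable martingale for every $y$. The drift $b$ may be discontinuous in $y$. Nevertheless $M$ has a square-integrable derivative.

\begin{prop}\label{prop:H1}
For every compact interval $I$ there is an $\F_T$-measurable random element $m$ of $L^2(I)$ such that $E\int_Im(x)^2dx\le C\,E[K^2]$ and
$$
M(T,z)-M(T,y)=\int_y^zm(x)dx\quad\text{a.s.},\qquad y,z\in I.
$$
The constant $C$ depends only on $L$, $T$ and $I$.
\end{prop}

We prepare the proof by a deterministic lemma. It is the entropy inequality of \citet{Kr} for the quadratic entropy, applied to the derivative of a value function. Let $\TT$ be a circle of length $\ell$, and let $\|\cdot\|$ be the norm of $L^2(\TT)$.

\begin{lem}\label{lem:entropy}
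Let $\beta_0,f_0\in C(\TT\times U)$. Suppose that $\beta_0$ and its Lipschitz constant in $z\in\TT$ are bounded by $L$, and that $f_0$ and its Lipschitz constant in $z$ are bounded by $k$. For $\delta>0$ and a Lipschitz function $w$ on $\TT$ put
$$
\mathcal Sw(z)=\sup_\alpha\Big\{\int_0^\delta f_0(Y(s),\alpha(s))ds+w(Y(\delta))\Big\},
$$
where $\alpha:[0,\delta]\to U$ is measurable, $Y'=\beta_0(Y,\alpha)$ and $Y(0)=z$. Then
$$
\|(\mathcal Sw)'\|^2\le e^{(1+2L)\delta}\big(\|w'\|^2+\delta\ell k^2\big).
$$
\end{lem}
\begin{proof}
Let $H_0(z,p)=\max_u\{f_0(z,u)+p\beta_0(z,u)\}$. Let $H^\nu$ and $w^\nu$ be mollifications of $H_0$ and $w$ at scale $\nu$. Then $|H^\nu_p|\le L$ and $|H_z^\nu|\le k+L\nu+L|p|$. We use two classical facts; see \citet{BC} and \citet{Ba}. First, the value of the above problem, as a function of the horizon $\tau$ and of $z$, is the unique viscosity solution of $V_\tau=H_0(z,V_z)$ with $V(0,\cdot)=w$. Second, it is the uniform limit, as $\nu\downarrow0$, of the smooth solutions of
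$$
V^\nu_\tau=H^\nu(z,V^\nu_z)+\nu V^\nu_{zz},\qquad V^\nu(0,\cdot)=w^\nu.
$$

Put $p=V_z^\nu$ and $\Phi(z,q)=\int_0^qH^\nu(z,x)dx$. The function $H^\nu(z,p)p_z+\Phi_z(z,p)$ is the $z$-derivative of $\Phi(z,p(\tau,z))$, so its integral over $\TT$ vanishes. Thus
$$
\frac{d}{d\tau}\|p\|^2=-2\int_\TT p_zH^\nu(z,p)dz-2\nu\|p_z\|^2\le2\int_\TT\Phi_z(z,p)dz .
$$
The right-hand side is at most $(1+2L)\|p\|^2+\ell(k+L\nu)^2$. Apply Gronwall's lemma, let $\nu\downarrow0$, and use the weak lower semicontinuity of the norm.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:H1}]
Choose $A$ with $I+[-LT,LT]\subset[-A,A]$. Compose the data, in $y$, with a periodic $1$-Lipschitz map that is the identity on $[-A,A]$. This preserves (A) and does not change $J$ or $M$ on $I$. We may therefore assume that $y\in\TT$.

{\it Step 1: A splitting scheme.} Let $\delta=2^{-n}T$, $t_i=i\delta$ and $K_i=E_{t_i}[K]$. Let $\mathcal P_n$ be the $\sigma$-field generated by the sets $(t_i,t_{i+1}]\times B$ with $B\in\F_{t_i}$. Regard $\beta$ and $f$ as $C(\TT\times U)$-valued processes, and let $\beta^n,f^n$ be their conditional expectations given $\mathcal P_n$. The $\mathcal P_n$ increase to the predictable $\sigma$-field on $(0,T]\times\Omega$, and a progressive process agrees a.e. with a predictable one. By martingale convergence,
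\begin{equation}\label{coeff}
E\int_0^T\big(\|\beta^n(s)-\beta(s)\|^2_\infty+\|f^n(s)-f(s)\|_\infty^2\big)ds\to0 .
\end{equation}
On $(t_i,t_{i+1}]$ the pair $(\beta^n,f^n)$ is constant in time and $\F_{t_i}$-measurable. It satisfies the hypotheses of Lemma \ref{lem:entropy} with $k=K_i$. Let $\mathcal S_i$ be the corresponding operator, and define
$$
W_{2^n}=g,\qquad \bar W_i=E_{t_i}[W_{i+1}],\qquad W_i=\mathcal S_i\bar W_i .
$$
The supremum in $\mathcal S_i$ can be restricted to a fixed countable set of step functions, so $W_i$ is $\F_{t_i}$-measurable. We have $\mathrm{Lip}(\mathcal S_iw)\le e^{L\delta}(\mathrm{Lip}(w)+\delta K_i)$. Backward induction gives
\begin{equation}\label{schemebounds}
\mathrm{Lip}(W_i)+\mathrm{Lip}(\bar W_i)\le cK_i,\qquad |W_i-\bar W_i|\le c\delta K_i .
\end{equation}

{\it Step 2: The energy estimate.} Put $\xi_i=W_{i+1}-\bar W_i$ and $M^n=\sum_i\xi_i$. The $\xi_i$ are square-integrable martingale differences in $H^1(\TT)$. By orthogonality, Lemma \ref{lem:entropy} and \eqref{schemebounds},
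$$
E\|\xi_i'\|^2=E\|W_{i+1}'\|^2-E\|\bar W_i'\|^2\le E\|W_{i+1}'\|^2-E\|W_i'\|^2+C\delta E[K^2].
$$
Summing over $i$ gives
\begin{equation}\label{energy}
E\|(M^n)'\|^2\le C\,E[K^2].
\end{equation}

{\it Step 3: Convergence of the values.} Write $W^n(t_i,z)=W_i(z)$. Let $R^n$ be the reward for the data $(\beta^n,f^n,g)$. Let $\mathcal U_n$ be the set of controls whose restriction to each $(t_i,t_{i+1}]$ is $\mathcal B\otimes\F_{t_i}$-measurable. For these data and controls the state at time $t_{i+1}$ is $\F_{t_i}$-measurable. Backward induction therefore shows that
$$
W^n(t_i,z)=\esssup_{u\in\mathcal U_n}E_{t_i}[R^n(t_i,z,u)].
$$
Here one obtains `$\le$' by choosing, in each period, the first $\epsilon$-optimal element of the countable set from Step 1.

Fix a dyadic time $t$. By Gronwall's lemma and \eqref{coeff},
$$
\sup_u|R^n(t,z,u)-R(t,z,u)|\le\int_0^T\big(\|f^n-f\|_\infty+cK\|\beta^n-\beta\|_\infty\big)ds\to0
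$$
in $L^1$. Hence $E[(W^n(t,z)-J(t,z))_+]\to0$. Conversely, every control $u$ is the limit in measure of $\mathcal P_n$-measurable controls $u_n$, and $R(t,z,u_n)\to R(t,z,u)$ in $L^1$ by continuity of the data in $u$. Hence $\liminf_nE[W^n(t,z)]\ge E[J(t,z)]$. Together these show that $W^n(t,z)\to J(t,z)$ in $L^1$.

{\it Step 4: Convergence of the martingale parts.} Let $b^n=(W_i-\bar W_i)/\delta$ on $(t_i,t_{i+1}]$. Then
$$
M^n(z)=g(z)-W^n(0,z)+\int_0^Tb^n(s,z)ds .
$$
The processes $b^n(\cdot,z)$ are predictable and bounded in $L^2$. For dyadic $r<t$, $B\in\F_r$ and large $n$, Step 3 gives
$$
E\Big[{\bf 1}_B\int_r^tb^n(s,z)ds\Big]=E[{\bf 1}_B(W^n(r,z)-W^n(t,z))]\to E\Big[{\bf 1}_B\int_r^tb(s,z)ds\Big].
$$
So $b^n(\cdot,z)\to b(\cdot,z)$ weakly in $L^2$. Since $W^n(0,z)$ is bounded in $L^2$, it follows that $M^n(z)\to M(T,z)$ weakly in $L^2(\Omega)$ for every $z$. By \eqref{energy}, a subsequence of $(M^n)'$ has a weak limit $m$ in $L^2(\Omega\times\TT)$. This $m$ has the required properties.
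\end{proof}

We now show that, over short periods, the martingale fluctuations of the value along a trajectory are almost the same as at its starting level. Fix $y$. For $0<h\le t\le T$, a control $u$ and $Y=Y^{t-h,y,u}$, put
$$
\Theta^u(t,h)=J(t,Y(t))-J(t,y)+\int_{t-h}^t\big(f(s,Y(s),u(s))-b(s,y)\big)ds .
$$
Proposition \ref{prop:basic} gives
\begin{equation}\label{supzero}
\sup_uE[\Theta^u(t,h)]=0 .
\end{equation}

\begin{prop}\label{prop:scales}
For every $y$ there is a deterministic function $\mu(t,h)\ge0$ such that, for all controls $u$ and all $\epsilon>0$,
\begin{align}
P(\Theta^u(t,h)>\epsilon h)&\le\mu(t,h)/\epsilon^2,\label{up}\\
P(\Theta^u(t,h)<-2\epsilon h)&\le\mu(t,h)/\epsilon^2+|E[\Theta^u(t,h)]|/(\epsilon h).\label{down}
\end{align}
Moreover, if $\lambda\in(0,1)$ and $h_k=T\lambda^k$, then
\begin{equation}\label{summable}
\sum_{k\ge0}\int_{h_k}^T\mu(t,h_k)dt<\infty .
\end{equation}
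\end{prop}
\begin{proof}
Take $m$ from Proposition \ref{prop:H1} with $I=[y-LT,y+LT]$. Let $m(t,\cdot)=E_t[m]$, an $L^2(I)$-valued martingale. Then $M(t,z)-M(t,y)=\int_y^zm(t,x)dx$ a.s. The function
$$
\varphi_h(t)=E\int_{|x|\le Lh}|x|^{1/2}m(t,y+x)^2dx
$$
is nondecreasing in $t$. Define
$$
\mu(t,h)=4\sqrt L\,h^{-3/2}\big(\varphi_h(t)-\varphi_h(t-h)\big).
$$
Then $\int_h^T\mu(t,h)dt\le4\sqrt L\,h^{-1/2}\varphi_h(T)$. Since
$$
|x|^{1/2}\sum_{k:\,Lh_k\ge|x|}h_k^{-1/2}\le\frac{\sqrt L}{1-\sqrt\lambda},
$$
the sum in \eqref{summable} is at most $4L(1-\sqrt\lambda)^{-1}E\int_Im(x)^2dx$.

To prove the other two estimates, let $r=t-h$ and
$$
S(s)=N^u(s)-J(s,y)-\int_r^sb(\tau,y)d\tau,\qquad s\in[r,t].
$$
This is a supermartingale with $S(r)=0$ and $S(t)=\Theta^u(t,h)$. Put $\delta=h/n$ and $s_i=r+i\delta$, and write $\Delta_i$ for the increment over $[s_i,s_{i+1}]$. Let $\eta_i\in y+\delta\mathbb Z$ be obtained by rounding $Y(s_i)$ towards $y$. By the bounds in (A) and Proposition \ref{prop:basic},
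$$
\big|\Delta_iS-\big(\Delta_iM(\cdot,\eta_i)-\Delta_iM(\cdot,y)\big)\big|\le c\Gamma\delta .
$$
The variable $\eta_i$ takes finitely many values and $|\eta_i-y|\le Lh$. So the Cauchy--Schwarz inequality gives
$$
|\Delta_iM(\cdot,\eta_i)-\Delta_iM(\cdot,y)|^2\le2\sqrt{Lh}\int_{|x|\le Lh}|x|^{1/2}|\Delta_im(\cdot,y+x)|^2dx .
$$
The increments of $m$ are orthogonal, and therefore
$$
\sum_iE[(\Delta_iS)^2]\le h^2\mu(t,h)+c\,E[\Gamma^2]h^2/n .
$$
Use the discrete Doob decomposition to write $S(t)=Q_n-A_n$, with $A_n=-\sum_iE_{s_i}[\Delta_iS]$. Then $A_n\ge0$, $E[A_n]=|E[S(t)]|$ and $E[Q_n^2]\le\sum_iE[(\Delta_iS)^2]$. Apply Chebyshev's inequality to $Q_n$ and Markov's inequality to $A_n$, and let $n\to\infty$.
\end{proof}

\section{Existence for the BSPDE}

We write $\uD^+_yJ$ and $\lD^+_yJ$ for the upper and lower limits of $(J(t,y+h)-J(t,y))/h$ as $h\downarrow0$. The corresponding limits as $h\uparrow0$ are $\uD^-_yJ$ and $\lD^-_yJ$. These are the four Dini derivatives. The upper directional derivative is
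$$
J'(t,y;v)=\limsup_{h\downarrow0}\frac{J(t,y+hv)-J(t,y)}h=
\begin{cases}v\,\uD^+_yJ(t,y),&v\ge0,\\ v\,\lD^-_yJ(t,y),&v<0.\end{cases}
$$
Let $\Lambda(t,y)\subset\R^2$ be the convex hull of $\{(\beta,f)(t,y,u):u\in U\}$. It is compact. The Hamiltonian is
$$
H(t,y,p)=\max_{u\in U}\{f(t,y,u)+p\beta(t,y,u)\}=\max_{(v,a)\in\Lambda(t,y)}\{a+pv\}.
$$

\begin{thm}\label{thm:main}
Assume (A), and let $y\in\R$ be arbitrary.
\\ (i) For every $t\in[0,T]$, almost surely,
\begin{equation}\label{general}
J(t,y)=E_t\Big[g(y)+\int_t^T\max_{(v,a)\in\Lambda(s,y)}\{a+J'(s,y;v)\}\,ds\Big].
\end{equation}
(ii) If $\beta\ge0$, the integrand in \eqref{general} equals $H(s,y,D_yJ(s,y))$ a.e. for each $D_y\in\{\lD^-_y,\uD^-_y,\uD^+_y\}$.
\\ (iii) If $\beta\ge0$ and $H(s,y,\cdot)$ is differentiable wherever it exceeds its infimum, the same holds for $D_y=\lD^+_y$.
\end{thm}
\begin{proof}
We abbreviate $b(t)=b(t,y)$. The process $\phi(t)=(\beta(t,y,\cdot),f(t,y,\cdot),b(t))$ takes values in the separable Banach space $C(U)^2\times\R$. Put
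$$
e_h(t)=\frac1h\int_{[t-h,t+h]\cap[0,T]}\|\phi(s)-\phi(t)\|ds .
$$
Then $e_h\le c\Gamma$. By Lebesgue's differentiation theorem and Fubini's theorem, $e_h(t)\to0$ a.e. as $h\downarrow0$. Define
$$
G_h(t;v,a)=a+\frac{J(t,y+hv)-J(t,y)}h,\qquad G_h(t)=\max_{(v,a)\in\Lambda(t,y)}G_h(t;v,a).
$$
The functions $G_h(t;\cdot,\cdot)$ are Lipschitz uniformly in $h$. In Steps 1--3 we prove that
\begin{equation}\label{hopflax}
\lim_{h\downarrow0}G_h(t)=b(t)\quad\text{a.e.}
\end{equation}

{\it Step 1: The lower bound along a geometric sequence.} For a control $u$ let
$$
(v^u,a^u)=\frac1h\int_{t-h}^t(\beta,f)(t,y,u(s))ds\in\Lambda(t,y).
$$
The trajectory $Y=Y^{t-h,y,u}$ stays within $Lh$ of $y$ up to time $t$. Hence $|Y(t)-y-hv^u|\le ch(e_h(t)+h)$. Freezing $f$ and $b$ at $(t,y)$ in the same way, we get
\begin{equation}\label{freeze}
\Big|\frac{\Theta^u(t,h)}h-G_h(t;v^u,a^u)+b(t)\Big|\le\rho_h(t):=c\Gamma(e_h(t)+h).
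\end{equation}
In particular $\Theta^u(t,h)/h\le G_h(t)-b(t)+\rho_h(t)$ for every $u$. By \eqref{down} and \eqref{supzero},
$$
P\big(G_h(t)-b(t)+\rho_h(t)<-2\epsilon\big)\le\mu(t,h)/\epsilon^2 .
$$
Let $h_k=T\lambda^k$. By \eqref{summable} and the Borel--Cantelli lemma on $[0,T]\times\Omega$, we have $\liminf_kG_{h_k}(t)\ge b(t)$ a.e.

{\it Step 2: The upper bound along a geometric sequence.} Consider the countably many step functions $\alpha:[0,1]\to U$ with rational break points and values in a fixed countable dense set. For every $(t,\omega)$ the points
$$
(v_\alpha,a_\alpha)=\int_0^1(\beta,f)(t,y,\alpha(x))dx
$$
are dense in $\Lambda(t,y)$. Use \eqref{up} and \eqref{freeze} with $u(s)=\alpha((s-t+h)/h)$ to obtain
$$
P\big(G_h(t;v_\alpha,a_\alpha)-b(t)-\rho_h(t)>\epsilon\big)\le\mu(t,h)/\epsilon^2 .
$$
As in Step 1, a.e. we have $\limsup_kG_{h_k}(t;v_\alpha,a_\alpha)\le b(t)$ for all $\alpha$. Compactness of $\Lambda(t,y)$ and the uniform Lipschitz bound give $\limsup_kG_{h_k}(t)\le b(t)$ a.e.

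{\it Step 3: Proof of (i).} For $|v|\le L$ the function $h\mapsto G_h(t;v,a)$ is locally Lipschitz, with derivative bounded by $2L\Gamma/h$. Therefore
$$
|G_h(t)-G_{h_k}(t)|\le2L\Gamma\log(1/\lambda),\qquad h_{k+1}\le h\le h_k .
$$
Letting $\lambda\uparrow1$ along a sequence proves \eqref{hopflax}. By compactness and the uniform Lipschitz bound again,
$$
\limsup_{h\downarrow0}G_h(t)=\max_{(v,a)\in\Lambda(t,y)}\{a+J'(t,y;v)\}.
$$
So \eqref{general} follows from \eqref{drift}.

From now on let $\beta\ge0$. Then $H(p):=H(t,y,p)$ is nondecreasing, and we have just proved that $b(t)=H(\uD^+_yJ(t,y))$ a.e.

{\it Step 4: The left derivatives.} Fix $t<T$ such that $e_h(t)\to0$ a.s.; almost every $t$ has this property. Put $q_h=(J(t,y)-J(t,y-h))/h$. Let $p\in\mathbb Q$, $j\in\mathbb N$, and let $h>0$ be rational with $t+jh\le T$. For a control $u$, let $Y=Y^{t,y-h,u}$ and
$$
\sigma=\inf\{s\ge t:Y(s)=y\}\wedge(t+jh).
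$$
Since $\beta\ge0$, $Y$ stays in $[y-h,y]$ up to time $\sigma$. We use \eqref{drift} at $\sigma$ and the identity $\int_t^\sigma\beta\,ds=Y(\sigma)-y+h$. They give
$$
E_t[N^u(\sigma)]-J(t,y)+ph=E_t\Big[\int_t^\sigma\big((f+p\beta)(s,Y(s),u(s))-b(s)\big)ds+B\Big],
$$
where $B=J(\sigma,Y(\sigma))-J(\sigma,y)-p(Y(\sigma)-y)$. Note that
$$
|B|\le(\Gamma+|p|)h\,{\bf 1}_{\{\sigma=t+jh\}}.
$$
Replacing the integrand by $(f+p\beta)(t,y,u(s))-b(t)$ changes the integral by at most $h\zeta_h$, where $\zeta_h=cj(1+|p|)(e_{jh}(t)+\Gamma h)$. By conditional dominated convergence, $E_t[\zeta_h]\to0$ a.s. as $h\downarrow0$.

On the event $\{\gamma:=b(t)-H(p)>0\}\in\F_t$, the frozen integrand is at most $-\gamma$. Inserting the controls $u_n$ of Proposition \ref{prop:basic}(ii), we obtain
$$
p-q_h\le E_t\big[(\Gamma+|p|-j\gamma)_++\zeta_h\big].
$$
Let $h\downarrow0$ and then $j\to\infty$. This shows that, almost surely,
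\begin{equation}\label{left1}
H(p)<b(t)\ \Longrightarrow\ \lD^-_yJ(t,y)\ge p .
\end{equation}
Next let $u$ be a constant from a countable dense subset of $U$. On the event $\{\gamma:=(f+p\beta)(t,y,u)-b(t)>0\}$, the inequality $E_t[N^u(\sigma)]\le J(t,y-h)$ yields
$$
p-q_h\ge-E_t\big[(\Gamma+|p|-j\gamma)_++\zeta_h\big].
$$
These countably many events cover $\{H(p)>b(t)\}$. So, almost surely,
\begin{equation}\label{left2}
H(p)>b(t)\ \Longrightarrow\ \uD^-_yJ(t,y)\le p .
\end{equation}
As $H$ is continuous and $p$ is an arbitrary rational, \eqref{left1} and \eqref{left2} imply
$$
H(\uD^-_yJ(t,y))\le b(t)\le H(\lD^-_yJ(t,y)).
$$
Since $H$ is nondecreasing, both inequalities are equalities. This completes (ii).

{\it Step 5: Proof of (iii).} Fix $(t,\omega)$ at which \eqref{hopflax} holds, and let $p^*=\uD^+_yJ(t,y)$. If $H(p^*)=\inf H$, the claim follows from monotonicity. Otherwise $v^*=H'(p^*)$ exists, and it is positive because $H$ is convex and nondecreasing. Let $(v_h,a_h)$ attain the maximum in $G_h(t)$. As $v_h\ge0$, every limit point $(v,a)$ for $h\downarrow0$ satisfies
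$$
a+vp^*\ge\lim_{h\downarrow0}G_h(t)=H(p^*).
$$
It also satisfies $a+vp\le H(p)$ for all $p$. Hence $v=v^*$ and $a=H(p^*)-v^*p^*$. So $(v_h,a_h)$ converges, and the uniform Lipschitz bound gives
$$
\lim_{h\downarrow0}\frac{J(t,y+hv^*)-J(t,y)}h=\lim_{h\downarrow0}\,(G_h(t)-a_h)=v^*p^* .
$$
Thus $\lD^+_yJ(t,y)=p^*$.
\end{proof}

\section{Application to swing options}

\begin{thm}\label{thm:swing}
For $y\le1$ let $X(\cdot,y)$ be progressively measurable and $g(y)$ be $\F_T$-measurable. Suppose that $|X|$, $|g(0)|$ and the Lipschitz constants of $X$ and $g$ in $y$ are bounded by a square-integrable random variable. Then \eqref{swing} has a version $J$ that is RCLL in $t$ and Lipschitz in $y$, with $J(t,1)=E_t[g(1)]$. For every $y<1$ the limit \eqref{limit} exists a.e., and \eqref{BSPDE} holds for every $t$ and each of the four Dini derivatives.
\end{thm}
\begin{proof}
Let $K_0$ be the bound, which we may take to be $\F_T$-measurable. Consider the problem of Section 2 with $U=[0,L]$, $\beta=u$, $f=uX(t,y\wedge1)$ and terminal reward $g(y\wedge1)-K_0(y-1)_+$. It satisfies (A). If $y\le1$, switching a control off when the state reaches $1$ does not decrease the reward, because $X\le K_0$. Its value therefore agrees with \eqref{swing} for $y\le1$. For these $y$ the Hamiltonian is $L(X(t,y)+p)_+$, so all parts of Theorem \ref{thm:main} apply. In particular $(X+D_yJ)_+$ is a.e. the same for the four Dini derivatives, which means that \eqref{limit} exists.
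\end{proof}

Thus, at any fixed level $y<1$ and for a.e. $(t,\omega)$, either $J(t,\cdot)$ is differentiable at $y$ or all four Dini derivatives are at most $-X(t,y)$. The next corollary contains the existence theorem of \citet{BD1}.

\begin{cor}\label{cor:L1}
Let $g=0$, and let $X\ge0$ be progressively measurable and independent of $y$. If $E\int_0^TX(t)dt<\infty$, then \eqref{swing} has a version $J$ that is RCLL in $t$ and continuous and concave in $y$. It satisfies $J(t,1)=0$, and \eqref{BSPDE} holds for all $t$ and $y<1$ with either one-sided derivative. If $E\int_0^TX(t)dt=\infty$, then $E[\bar J(0,y)]=\infty$ for all $y<1$.
\end{cor}
\begin{proof}
For the last claim use the constant control $\min\{L,(1-y)/T\}$.

Now let $X$ be integrable, and let $J_n$ be the field of Theorem \ref{thm:swing} for $X\wedge n$. It is nonincreasing in $y$, and averaging controls shows that it is concave. For $k\ge n$,
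$$
0\le J_k(t,y)-J_n(t,y)\le\bar J(t,y)-J_n(t,y)\le L\,E_t\int_0^T(X(s)-n)_+ds .
$$
By Doob's inequality and monotonicity, $J_n$ converges a.s., uniformly in $(t,y)$, to a version $J$ with the stated path properties.

Let $F^\pm(y)$ be the right-hand side of \eqref{BSPDE} with the one-sided derivative $D_y^\pm J$. By concavity, all limit points of $D_y^-J_n(s,y)$ lie in $[D_y^+J(s,y),D_y^-J(s,y)]$. The integrands in the equations for $J_n$ lie between $0$ and $X$. So Fatou's lemma gives $F^+(y)\le J(t,y)\le F^-(y)$. For $y'<y<y''<1$, concavity now yields
$$
J(t,y'')\le F^-(y'')\le F^+(y)\le F^-(y)\le F^+(y')\le J(t,y').
$$
Let $y'$ and $y''$ tend to $y$.
\end{proof}

\begin{exmp}
Let $X=0$ and let $g$ be deterministic.
\\ (i) If $g$ is nonincreasing and Lipschitz, then $J(t,y)=g(y)$. Such a $g$ may have no one-sided derivative at $0$. So the positive part in \eqref{limit} cannot be dropped.
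\\ (ii) Let $g$ be the Cantor function, extended by zero to $y<0$. Then $J(t,y)=g((y+L(T-t))\wedge1)$, and $\partial_yJ(s,0)=0$ for almost every $s$. At $y=0$ the right-hand side of \eqref{BSPDE} vanishes, whereas $J(t,0)>0$ for $t<T$. So H\"older continuity of $g$ is not enough.
\end{exmp}

\section{Characterization of optimal controls and of the value}

We return to the setting (A). Theorem \ref{thm:main} holds at every point and needs no regularity in time. It can therefore be applied in a frame that moves with a trajectory. This gives a version of the optimality criterion of \citet{BD1} without concavity.

\begin{thm}
Let $u$ be a control and $Y=Y^{t,y,u}$. Then $J(t,y)=E_t[R(t,y,u)]$ if and only if, a.e. on $[t,T]\times\Omega$,
\begin{equation}\label{opt}
\max_{(v,a)\in\Lambda(s,Y(s))}\big\{a+J'(s,Y(s);v-Y'(s))\big\}=f(s,Y(s),u(s)).
\end{equation}
\end{thm}
\begin{proof}
Set $Y=y$ on $[0,t]$. Consider the data
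$$
\beta(s,Y(s)+z,\cdot)-Y'(s),\qquad f(s,Y(s)+z,\cdot),\qquad g(Y(T)+z)
$$
with state variable $z$. They satisfy (A) with larger $L$ and $K$. By Proposition \ref{prop:basic}(i), their value process is $J(s,Y(s)+z)$. Let $\Psi(s)$ be the left-hand side of \eqref{opt} minus the right-hand side. Equation \eqref{general} at $z=0$ reads
$$
J(t,y)=E_t[R(t,y,u)]+E_t\int_t^T\Psi(s)ds .
$$
Finally $\Psi\ge0$, as one sees by taking $(v,a)=(\beta,f)(s,Y(s),u(s))$.
\end{proof}

For $\beta=u\in[0,L]$ and $f=uX$, condition \eqref{opt} says that, along $Y$,
$$
X+\uD^+_yJ\le0\ \text{ on }\{u<L\},\qquad X+\lD^-_yJ\ge0\ \text{ on }\{u>0\}.
$$

Call a progressively measurable field $V$ a \emph{Lipschitz solution} if it has the following two properties. First, $V(t,\cdot)$ is $\Gamma_V$-Lipschitz for all $t$, with $E[\Gamma_V]<\infty$. Second, for every $t$ and almost every $y$,
$$
V(t,y)=E_t\Big[g(y)+\int_t^TH(s,y,\uD^+_yV(s,y))ds\Big]\quad\text{a.s.}
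$$
Such solutions are not unique, even if the equation is required at every $y$. For $H=Lp_+$ and $g=0$, both $J=0$ and $(\min\{y+L(T-t),-y\})_+$ solve it with each Dini derivative. The mollification argument for convex Hamiltonians (see \citealp{Li}) singles out the value process.

\begin{prop}
$J$ is a Lipschitz solution. Every Lipschitz solution $V$ satisfies $V(t,y)\ge J(t,y)$ a.s. for all $(t,y)$.
\end{prop}
\begin{proof}
For almost every $y$, $J(s,\cdot)$ is differentiable at $y$ for a.e. $(s,\omega)$, by Fubini's theorem. The first claim thus follows from \eqref{general}.

Let $\psi(s,y)=H(s,y,\uD^+_yV(s,y))$. Denote by a superscript $\epsilon$ the convolution in $y$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. Then
\begin{equation}\label{moll}
V^\epsilon(r,\eta)-E_r[V^\epsilon(s,\eta)]=E_r\int_r^s\psi^\epsilon(\tau,\eta)d\tau
\end{equation}
for $r\le s$ and bounded $\F_r$-measurable $\eta$. The same identity holds for $V^\epsilon_y$ and $\psi_y^\epsilon$, and $\psi_y^\epsilon$ is bounded by an integrable random variable.

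Let $Y=Y^{t,y,u}$ and let $(s_i)$ be a partition of $[t,T]$. The increment of $V^\epsilon(\cdot,Y(\cdot))$ over $[s_i,s_{i+1}]$ equals
$$
V^\epsilon(s_{i+1},Y(s_i))-V^\epsilon(s_i,Y(s_i))+\int_{s_i}^{s_{i+1}}V_y^\epsilon(s_{i+1},Y(s))Y'(s)ds .
$$
Apply \eqref{moll} to the difference, and its version for $V_y^\epsilon$ to the integrand. Summing and letting the mesh tend to zero gives
$$
V^\epsilon(t,y)=E_t\Big[g^\epsilon(Y(T))+\int_t^T\big(\psi^\epsilon(s,Y(s))-V_y^\epsilon(s,Y(s))Y'(s)\big)ds\Big].
$$
By (A) and the definition of $H$, we have $g^\epsilon\ge g-\epsilon K$ and $\psi^\epsilon\ge f+\beta V_y^\epsilon-\epsilon(K+L\Gamma_V)$ for every value of the control. Letting $\epsilon\downarrow0$ yields $V(t,y)\ge E_t[R(t,y,u)]$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bardi and Capuzzo-Dolcetta(1997)]{BC} Bardi, M., Capuzzo-Dolcetta, I. (1997). \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser.
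\bibitem[Barles(1994)]{Ba} Barles, G. (1994). \emph{Solutions de viscosit\'e des \'equations de Hamilton--Jacobi}. Springer.
\bibitem[Basei et al.(2014)]{BCV} Basei, M., Cesaroni, A., Vargiolu, T. (2014). Optimal exercise of swing contracts in energy markets: an integral constrained stochastic optimal control problem. \emph{SIAM J. Financial Math.} 5, 581--608.
\bibitem[Bender and Dokuchaev(2016)]{BD1} Bender, C., Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. \emph{Math. Finance} 26, 461--491. arXiv:1305.3988.
\bibitem[Bender and Dokuchaev(2017)]{BD2} Bender, C., Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. \emph{Math. Finance} 27, 902--925.
\bibitem[Benth et al.(2011)]{BLN} Benth, F. E., Lempa, J., Nilssen, T. K. (2011). On the optimal exercise of swing options in electricity markets. \emph{J. Energy Markets} 4, 3--28.
\bibitem[Cardaliaguet et al.(2023)]{CFGM} Cardaliaguet, P., Forcadel, N., Girard, T., Monneau, R. (2023). Conservation law and Hamilton--Jacobi equations on a junction: the convex case. arXiv:2311.07177.
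\bibitem[Cardaliaguet and Souganidis(2022)]{CS} Cardaliaguet, P., Souganidis, P. E. (2022). On first order mean field game systems with a common noise. \emph{Ann. Appl. Probab.} 32, 2289--2326.
\bibitem[Dokuchaev(2017)]{Do} Dokuchaev, N. (2017). First order BSPDEs in higher dimension for optimal control problems. \emph{SIAM J. Control Optim.} 55, 818--834.
\bibitem[Frankowska(1989)]{Fr} Frankowska, H. (1989). Optimal trajectories associated with a solution of the contingent Hamilton--Jacobi equation. \emph{Appl. Math. Optim.} 19, 291--311.
\bibitem[Keppo(2004)]{Ke} Keppo, J. (2004). Pricing of electricity swing options. \emph{J. Derivatives} 11, 26--43.
\bibitem[Kruzhkov(1970)]{Kr} Kruzhkov, S. N. (1970). First order quasilinear equations in several independent variables. \emph{Math. USSR Sb.} 10, 217--243.
\bibitem[Lions(1982)]{Li} Lions, P.-L. (1982). \emph{Generalized Solutions of Hamilton--Jacobi Equations}. Pitman.
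\bibitem[Panov(2007)]{Pa} Panov, E. Yu. (2007). Existence of strong traces for quasi-solutions of multidimensional conservation laws. \emph{J. Hyperbolic Differ. Equ.} 4, 729--770.
\bibitem[Peng(1992)]{Pe} Peng, S. (1992). Stochastic Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.} 30, 284--304.
\bibitem[Qiu(2026)]{Qi} Qiu, J. (2026). Existence and uniqueness of viscosity solutions for stochastic Hamilton--Jacobi--Bellman equations. arXiv:2610.10806.
\bibitem[Qiu and Wei(2019)]{QW} Qiu, J., Wei, W. (2019). Uniqueness of viscosity solutions of stochastic Hamilton--Jacobi equations. \emph{Acta Math. Sci.} 39, 857--873.
\bibitem[Vasseur(2001)]{Va} Vasseur, A. (2001). Strong traces for solutions of multidimensional scalar conservation laws. \emph{Arch. Ration. Mech. Anal.} 160, 181--193.
\end{thebibliography}

\end{document}
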